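# The Price of a Shared Projection: Exact Trade-offs and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair PCA seeks one projection for $k$ populations and compares each population with its own best $d$-dimensional subspace. We ask how much information the populations must lose by sharing a projection, when the reconstruction may be any function of the projected point. If the reconstruction may use the group label, then $d$ dimensions guarantee errors within factors $\rho_1,\dots,\rho_k$ of the groups' own PCA errors if and only if $\sum_i\arcsin(\rho_i^{-1/2})\le\pi/2$. The proof extends Fejes Tóth's zone theorem from vectors to subspaces, with the same constant in every dimension. Without the label, a finite factor requires exactly two extra dimensions when $d\ge2$. Finally, giving *every* group zero loss takes $(1+o(1))\,d\sqrt k$ dimensions with the label and $\Theta\big(\sqrt{kd\,(d+\log k)}\big)$ without it. Reconstruction by orthogonal projection needs $kd$.

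## 1 Introduction

A data set is often reduced in dimension once and then used for many purposes. Whatever the reduction discards about a population is lost to every later analysis. Samadi et al. [2018] observed that PCA can represent one population much worse than another. They defined a group's *loss* as its reconstruction error minus the error of its own $d$-dimensional PCA, and proposed to minimize the largest loss. Their aim was to preserve information about every group.

How much loss is unavoidable? Fair PCA reconstructs all points inside one subspace, and under that rule the answer is discouraging. If $k$ groups fill mutually orthogonal $d$-dimensional subspaces, then $kd$ dimensions are needed before all errors are within any finite factor of the groups' own PCA errors.

Such error need not be lost information. Suppose two groups lie on the two axes of the plane, as in the first example of Samadi et al. No line is close to both groups, yet the number $x_1+x_2$ determines a point within either group. A conflict appears when the groups are noisy, because reading a projection obliquely amplifies noise.

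We therefore keep a single linear projection and the same benchmark, and allow any rule for reconstruction. Our lower bounds hold against all such rules. Our upper bounds use only linear maps and a small convex program.

**Summary of results.**

1. *The exact trade-off* (Theorem 4.4). In $d$ dimensions, factors $\rho_i$ can be guaranteed exactly when $\sum_i\arcsin(\rho_i^{-1/2})\le\pi/2$. The best common factor is $\csc^2(\pi/2k)\approx4k^2/\pi^2$, for every $d$. With $k-1$ extra dimensions the condition becomes $\sum_i1/\rho_i\le1$, and no larger fixed number does better for all $d$.
2. *Two extra dimensions replace the label* (Theorem 5.2). The reconstructions in item 1 use the group label. Without it, $d+2$ dimensions give a factor depending only on $k$. For $d\ge2$, no finite factor is possible in $d+1$ dimensions.
3. *A square-root law* (Theorem 5.4). With $d\sqrt k+d+O(\sqrt{kd\log k})$ dimensions, one projection and one label-free rule serve every group at least as well as its own PCA. The term $d\sqrt k$ is necessary with constant one, and the order of the last term is also necessary.

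## 2 Related work

Samadi et al. [2018] match the optimal Fair PCA value using $k-1$ extra dimensions. Tantipongpipat et al. [2019] reduce this to $O(\sqrt k)$, solve two groups exactly, and prove NP-hardness for general $k$. Song et al. [2024] give hardness results and bicriteria algorithms for the largest reconstruction error. Fair column subset selection [Matakos et al., 2024; Song et al., 2024] allows group-specific reconstruction from a shared set of coordinates. These works compete with the best *shared* solution, which may be poor for every group. Our guarantees are relative to each group's *own* optimum.

The closest earlier bounds come from sketching and compressed sensing. A Gaussian sketch with $s\ge2$ extra dimensions gives one group an expected factor of at most $1+d/(s-1)$ [Halko et al., 2011]. This bound grows with $d$, does not cover $s=0$, and never reaches $1$. Cohen et al. [2009] and Price and Woodruff [2011] prove relative-error guarantees for sparse recovery. A square-root scale in the ambient dimension already appears in the latter work. For a fixed mixture of rank-$d$ Gaussians, Renna et al. [2014] show that $d+1$ measurements make the error vanish with the measurement noise. Theorem 5.2 shows that a uniform relative guarantee needs one more.

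Our main tool is Theorem 4.5. For $d=1$, its first part is Fejes Tóth's zone conjecture, proved by Jiang and Polyanskii [2017]. We use the method of maximizing a polynomial due to Ortega-Moreno [2021a] and Zhao [2022], and the subdivision into thin zones of Glazyrin et al. [2023]. What we add is a product of shifted determinants that detects every principal angle. Its degree along the relevant rotations does not depend on $d$.

The second part of Theorem 4.5 is a real, subspace analogue of the complex plank theorem [Ball, 2001; Ortega-Moreno, 2021b]. Maximizing volume to control conditioning is classical [Goreinov and Tyrtyshnikov, 2001]. Noethen [2019] studies well-separated common complements in fixed codimension.

To remove the label we use the Q-aggregation estimator [Dai et al., 2012; Lecué and Rigollet, 2014]. Appendix A proves the version we need.

## 3 Notation and vanilla PCA

An *instance* consists of $k\ge2$ distributions $\mu_1,\dots,\mu_k$ on $\mathbb R^n$, $n\ge d$, with finite second moments. A finite group of points is identified with its uniform distribution. We write $\mathbb E_i$ for expectation over $x\sim\mu_i$.

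The same letter denotes a subspace and a matrix whose columns are an orthonormal basis of it. The orthogonal projection onto $U$ is $P_U$, and $A^+$ is the pseudoinverse of $A$. Logarithms are natural, and $c,C,C'$ are positive absolute constants.

For subspaces $U$ and $V$, put
$$\gamma(U,V)=\min\{\|P_Vu\|:u\in U,\ \|u\|=1\}.$$
Thus $\gamma^2$ is the least eigenvalue of $U^TP_VU$. Since $1-\gamma^2=\|P_{V^\perp}P_U\|^2=\|P_UP_{V^\perp}\|^2$, for $V\neq\mathbb R^n$ we also have
$$\gamma(U,V)=\min\{\operatorname{dist}(b,U):b\perp V,\ \|b\|=1\}.\tag{1}$$

### 3.1 PCA

The PCA error of group $i$ is
$$\mathrm{opt}_i=\min_{\dim U=d}\mathbb E_i\operatorname{dist}(x,U)^2 .$$
It is attained by the span $U_i$ of $d$ top eigenvectors of $\mathbb E_i\,xx^T$.

### 3.2 Gaussian facts

**Fact 3.1** [Muirhead, 1982; Davidson and Szarek, 2001; Wainwright, 2019]. Let $A\in\mathbb R^{r\times d}$, $r\ge d$, and $g\in\mathbb R^r$ have independent standard Gaussian entries.

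1. $\|A^+g\|^2$ is distributed as a ratio $\chi^2_d/\chi^2_{r-d+1}$ of independent variables.
2. $\Pr[\sigma_{\min}(A)<\sqrt r-\sqrt d-t]\le e^{-t^2/2}$.
3. A $K$-Lipschitz function of $g$ exceeds its mean by more than $Kt$ with probability at most $e^{-t^2/2}$.
4. $\Pr[|\chi_q^2/q-1|>u]\le2e^{-qu^2/8}$ for $0<u<1$.

## 4 Fair representations

We separate what is stored from how it is read.

**Definition 4.1** (Representation). A *representation of dimension $r$* consists of a linear map $G:\mathbb R^n\to\mathbb R^r$ and Borel *decoders* $\Delta_1,\dots,\Delta_k:\mathbb R^r\to\mathbb R^n$. Put
$$\mathrm{error}_i=\mathbb E_i\|x-\Delta_i(Gx)\|^2,\qquad \mathrm{loss}_i=\mathrm{error}_i-\mathrm{opt}_i .$$
The representation is *blind* if all decoders are equal. It is *loss-free* if $\mathrm{loss}_i\le0$ for all $i$.

**Definition 4.2** (Achievable factors). Given $d$, a vector $\rho\in[1,\infty)^k$ is *achievable in dimension $r$* if every instance has a representation of dimension $r$ with $\mathrm{error}_i\le\rho_i\,\mathrm{opt}_i$ for all $i$.

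**Remark 4.3.** Fair PCA corresponds to a blind linear decoder. In all our results the stored vector $Gx$ is computed without the label. Separate decoders measure the information it retains about each group. Blind decoders are appropriate when the label may not be used at any stage.

**Theorem 4.4** (Exact trade-off).

*(a) For every $d\ge1$, the vector $\rho$ is achievable in dimension $d$ if and only if $\sum_i\arcsin(\rho_i^{-1/2})\le\pi/2$.*

*(b) Fix $s\ge k-1$. The vector $\rho$ is achievable in dimension $d+s$ for all $d$ if and only if $\sum_i1/\rho_i\le1$.*

*In both parts, linear decoders suffice, and they satisfy $\|x-\Delta_i(Gx)\|^2\le\rho_i\operatorname{dist}(x,U_i)^2$ for every point $x$.*

The upper bounds come from a geometric statement.

**Theorem 4.5** (Zone theorem for subspaces). *Let $U_1,\dots,U_k$ be $d$-dimensional subspaces of $\mathbb R^n$.*

*(a) If $\alpha_i>0$ and $\sum_i\alpha_i\le\pi/2$, then some $d$-dimensional $V$ has $\gamma(U_i,V)\ge\sin\alpha_i$ for all $i$.*

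*(b) If $\beta_i>0$ and $\sum_i\beta_i\le1$, then some $V$ of dimension at most $d+k-1$ has $\gamma(U_i,V)^2\ge\beta_i$ for all $i$.*

We use three lemmas, which are proved in Appendix B. The first turns an angle into a decoder.

**Lemma 4.6.** *If $\gamma(U,V)>0$, there is a linear map $\Delta$ with $\|x-\Delta(V^Tx)\|\le\operatorname{dist}(x,U)/\gamma(U,V)$ for all $x$.*

The second moves one principal angle by turning one vector.

**Lemma 4.7.** *Let $\dim U=\dim V=d$, and let $\sin^2\varphi$ be an eigenvalue of $U^TP_VU$, with $0\le\varphi<\pi/2$. There are unit vectors $v\in V$ and $w\perp V$ such that, with*
$$v_\theta=v\cos\theta+w\sin\theta,\qquad V_\theta=(V\cap v^\perp)\oplus\mathbb Rv_\theta,$$
*the number $\sin^2(\varphi+\theta)$ is an eigenvalue of $U^TP_{V_\theta}U$ for every $\theta$.*

**Lemma 4.8.** *If $f\not\equiv0$ is a real trigonometric polynomial of degree at most $D$, then $\arcsin(f/\max|f|)$ is $D$-Lipschitz.*

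**Proof of Theorem 4.5(a).** By compactness we may assume $\sum_i\alpha_i<\pi/2$. For $\delta>0$ put $n_i=\lceil\alpha_i/(2\delta)\rceil$ and $D=2\sum_in_i$. Since $D\delta\le\sum_i\alpha_i+2k\delta$, we can fix $\delta$ with $D\delta<\pi/2$. Let $\psi_\ell=(2\ell-1)\delta$. On $d$-dimensional subspaces define
$$F(V)=\prod_{j=1}^k\prod_{\ell=1}^{n_j}\det\!\big(U_j^TP_VU_j-\sin^2\psi_\ell\cdot I\big).$$
Each factor is real analytic on the connected Grassmannian and is nonzero at $V=U_j$. Hence $F\not\equiv0$. Let $V$ maximize $|F|$.

Suppose $\gamma(U_i,V)=\sin\varphi$ with $0\le\varphi<\alpha_i$. Since $\alpha_i\le2n_i\delta$, some $\ell\le n_i$ has $|\psi_\ell-\varphi|\le\delta$. Apply Lemma 4.7 to $U_i$ and $V$, and put $f(\theta)=F(V_\theta)$. Then $f(\psi_\ell-\varphi)=0$.

Every factor of $f$ has the form
$$\det(M+a_\theta a_\theta^T)=\det M+a_\theta^T\operatorname{adj}(M)\,a_\theta,\qquad a_\theta=U_j^Tv_\theta,$$
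where $M$ does not depend on $\theta$. Each factor therefore has degree at most $2$, and $f$ has degree at most $D$. Lemma 4.8 gives
$$|f(0)|\le\sin(D\delta)\max|f|<\max|f|,$$
which contradicts the choice of $V$. ∎

**Proof of Theorem 4.5(b).** We may assume $\sum_j\beta_j=1$ and $n\ge d+k$. Let $V$ maximize $\prod_j\det(U_j^TP_VU_j)^{\beta_j}$ among subspaces of dimension $d+k-1$. The maximum is positive by part (a).

Fix a unit vector $b\perp V$ and put $Z=V\oplus\mathbb Rb$. Each $M_j=U_j^TP_ZU_j$ is invertible, so $P_Z(U_j)$ has dimension $d$. Its orthogonal complement in $Z$ is $Y_j=Z\cap U_j^\perp$, which has dimension $k$. Write $R_j=P_{Y_j}$. For a unit vector $z\in Z$,
$$\det\!\big(U_j^T(P_Z-zz^T)U_j\big)=\det M_j\cdot\big(1-z^TU_jM_j^{-1}U_j^Tz\big)=\det M_j\cdot\|R_jz\|^2 .$$
So $b$ maximizes $\sum_j\beta_j\log\|R_jz\|^2$ on the unit sphere of $Z$. With $q_j=\|R_jb\|^2>0$, the Lagrange condition is
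$$\sum_j\beta_jR_jb/q_j=b.\tag{2}$$

Fix $i$ and some $j_0\ne i$. Since $\dim Y_i=k$, there is a unit vector $y\in Y_i$ orthogonal to $R_jb$ for all $j\ne j_0$. Then $\langle y,b\rangle=\langle y,R_ib\rangle=0$, so (2) gives $y\perp R_{j_0}b$ as well. For $z=(b+ty)/\sqrt{1+t^2}$ we obtain
$$\|R_jz\|^2=\frac{q_j+t^2\|R_jy\|^2}{1+t^2}\qquad\text{for all }j.$$
Maximality of $b$ implies $\beta_i\log(1+t^2/q_i)\le\log(1+t^2)$. Letting $t\to0$ gives $q_i\ge\beta_i$. Since $Y_i\perp U_i$, we have $\operatorname{dist}(b,U_i)^2\ge\beta_i$. Now apply (1). ∎

**Proof of Theorem 4.4.** For sufficiency, apply Theorem 4.5 with $\sin^2\alpha_i=1/\rho_i$ or $\beta_i=1/\rho_i$. Take $G=V^T$ and the decoders of Lemma 4.6. Necessity is proved in Section 6.1. ∎

## 5 Algorithms and analysis

### 5.1 No extra dimensions

The optimal common factor can be approached deterministically in polynomial time. Put $\Psi(V)=\prod_j|\det(U_j^TV)|$.

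**Theorem 5.1.** *For $0<\varepsilon<1$, Algorithm 1 stops after $O(k^2d/\varepsilon^2)$ rotations. It returns a representation of dimension $d$ with $\mathrm{error}_i\le\csc^2\!\big((1-\varepsilon)\tfrac{\pi}{2k}\big)\,\mathrm{opt}_i$ for all $i$.*

> **Algorithm 1: Shared projection**
>
> 1. Compute $U_1,\dots,U_k$ by PCA.
> 2. For $\ell=1,\dots,d$, choose unit vectors $u_i\in U_i$ orthogonal to $v_1,\dots,v_{\ell-1}$. Start with $z=0$. For $i=1,\dots,k$, add $\pm3^{-i}u_i$ to $z$, using the sign of $\langle z,u_i\rangle$ and breaking ties arbitrarily. Set $v_\ell=z/\|z\|$.
> 3. Set $V=[v_1,\dots,v_d]$.
> 4. While some $\gamma(U_i,V)=\sin\varphi$ has $0\le\varphi<(1-\varepsilon)\frac{\pi}{2k}$, form $V_\theta$ as in Lemma 4.7. Replace $V$ by the $V_\theta$ that maximizes $\Psi$ over $\theta\in\frac{\varepsilon}{k}\mathbb Z\cap[0,2\pi]$.
> 5. Return $G=V^T$ and the decoders of Lemma 4.6.

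**Proof.** In step 2, the final $z$ is orthogonal to $v_1,\dots,v_{\ell-1}$ and has norm at most $1/2$. It also satisfies
$$|\langle z,u_i\rangle|\ge3^{-i}-\sum_{j>i}3^{-j}\ge3^{-i}/2.$$
The unit vector $U_i^Tu_i$ is orthogonal to the earlier columns of $U_i^TV$. So column $\ell$ is at distance at least $3^{-k}$ from their span. Hence $\Psi\ge3^{-k^2d}$ after step 3, while $\Psi\le1$ always.

In step 4, $\Psi(V_\theta)=|f(\theta)|$ for a trigonometric polynomial $f$ of degree at most $k$, since each determinant is linear in $v_\theta$. Also $f(-\varphi)=0$. Let $M=\max|f|$. By Lemma 4.8, $|f(0)|\le M\cos(\pi\varepsilon/2)$, and some grid point has $|f|\ge M\cos\varepsilon$. Each rotation therefore raises $\log\Psi$ by at least $\int_\varepsilon^{\pi\varepsilon/2}\tan t\,dt\ge\varepsilon^2/2$. The error bound follows from Lemma 4.6. ∎

### 5.2 Two extra dimensions

**Theorem 5.2.** *Every instance has a blind representation of dimension $d+2$ with $\mathrm{error}_i\le4k^4\,\mathrm{opt}_i$ for all $i$. For each $k\ge2$ and $d\ge2$, blind representations of dimension $d+1$ guarantee no finite factor.*

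A blind decoder can run all $k$ decoders and test their answers against a few random measurements. Appendix A proves the following.

**Lemma 5.3.** *Suppose a representation has finite errors $e_1,\dots,e_k$.*

*(a) Two more dimensions give a blind representation with errors at most $4k^2e_i$.*

*(b) If $q\ge C\log k$, then with probability at least $0.9$, adding $q$ Gaussian measurements gives a blind representation with errors at most $(1+C\log k/q)\,e_i$.*

**Proof of Theorem 5.2.** Combine Theorem 4.4(a) with Lemma 5.3(a), using $\csc(\pi/2k)\le k$. The lower bound is in Section 6.2. ∎

By part (b), every guarantee in Theorem 4.4 also holds for a blind decoder, up to a factor $1+\varepsilon$, with $O(\varepsilon^{-1}\log k)$ more dimensions.

### 5.3 No loss for any group

Let $r(k,d)$ be the least $r$ such that every instance has a loss-free representation of dimension $r$. Define $r_{\rm blind}(k,d)$ in the same way for blind representations.

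**Theorem 5.4** (Square-root law).

*(a) For all $k\ge2$ and $d\ge1$,*
$$\max\big\{d\sqrt k,\ c\sqrt{kd\log k}\big\}\le r_{\rm blind}(k,d)\le d\sqrt k+d+O\big(\sqrt{kd\log k}\big).$$

*(b) We have $d\sqrt k\le r(k,d)\le(1+o(1))\,d\sqrt k$ as $k\to\infty$, uniformly in $d$.*

*(c) For two groups, $3d/2\le r(2,d)\le\lceil3d/2\rceil+1$.*

The square root comes from a balance. All the $U_i$ fit in $kd$ dimensions. A random $r$-dimensional sketch of that space raises a group's residual error there by a fraction of about $d/r$. It also records a fraction of about $r/(kd)$ of the residual, which the group's own PCA discards. The two effects cancel at $r=d\sqrt k$.

For a matrix $G$ and a subspace $U$, define the linear decoder
$$\Delta_U(y)=\hat u+G^+(y-G\hat u),\qquad \hat u=U(GU)^+y .$$
The next lemma, proved in Appendix B, makes the balance precise.

**Lemma 5.5.** *Let $U\subset\mathbb R^N$ have dimension $d$, and let $G$ be a $(d+s)\times N$ standard Gaussian matrix, where $0<s<N-d$. For a random vector $x$ independent of $G$, put $z=P_{U^\perp}x$ and $\tau=\mathbb E_x\|z\|^2<\infty$. Then, almost surely,*
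$$\mathbb E_x\|x-\Delta_U(Gx)\|^2\le\tau+X-Y,$$
*where $X=\mathbb E_x\|(GU)^+Gz\|^2$ and $Y\ge0$ is a function of $G$. For $L>0$ and every integer $1\le p<s/2$, each of the bounds*
$$X\le e^{L/p}\,\frac{d+2p}{s-2p}\,\tau,\qquad Y\ge e^{-L/p}\,\frac{s-2p}{N}\,\tau$$
*fails with probability at most $e^{-L}$.*

> **Algorithm 2: Blind loss-free representation**
>
> 1. Compute $U_1,\dots,U_k$. Project the data onto $E=U_1+\dots+U_k$, and embed $E$ isometrically in $\mathbb R^N$, where $N=kd$.
> 2. Set $L=\log(20k)$, $\;p=\lceil\sqrt{dL}+L\rceil$, $\;\kappa=e^{L/p}$ and $\sigma=\kappa\sqrt{N(d+2p)}$. Set $q=\lceil C'\sqrt{N\log k}\,\rceil$ and $s=\lceil\sigma\rceil+2p+q$.
> 3. If $d+s\ge N$, store $x\in\mathbb R^N$ itself and decode by the identity. Otherwise store $(Gx,Hx)$, where $G$ and $H$ are independent Gaussian matrices with $d+s$ and $q$ rows.
> 4. To decode $(Gx,Hx)$, compute $y_j=\Delta_{U_j}(Gx)$ for all $j$. Combine them by rule (4) of Appendix A, and project the result onto $E$.

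**Proof of Theorem 5.4.** The lower bounds are in Section 6.3.

The term $\|x-P_Ex\|^2$ contributes equally to the reconstruction error and to $\operatorname{dist}(x,U_i)^2$. Projecting a reconstruction onto $E$ only brings it closer to $P_Ex$. So for (a) and (b) it suffices to work in $\mathbb R^N$ and show
$$\mathrm{error}_i\le\tau_i:=\mathbb E_i\operatorname{dist}(x,U_i)^2.$$

*Part (a).* Assume $d+s<N$, since otherwise the error in $\mathbb R^N$ is zero. By Lemma 5.5, with probability at least $0.9$, every decoder $\Delta_{U_i}$ has error at most
$$\Big(1+\frac{\kappa(d+2p)}{\sigma}-\frac{\sigma+q}{\kappa N}\Big)\tau_i=\Big(1-\frac q{\kappa N}\Big)\tau_i\le\Big(1-\frac q{3N}\Big)\tau_i .$$
For a large enough $C'$, we have $q\ge C\log k$ and $C\log k/q\le q/(3N)$. Lemma 5.3(b) then shows that Algorithm 2 is loss-free with probability at least $0.8$.

It remains to bound the dimension. We have $\kappa\le1+2L/p$ and $\sqrt{d+2p}\le\sqrt d+2\sqrt L$. Since $p\ge\max\{\sqrt{dL},L\}$, these give $\sigma\le\sqrt N(\sqrt d+8\sqrt L)$. Both $p$ and $q$ are $O(\sqrt{N\log k})$, so $d+s+q$ is as claimed.

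*Part (b).* Fix $0<\varepsilon<1$. Let $G$ be Gaussian with $r=\lceil(1+\varepsilon)d\sqrt k\,\rceil$ rows. Take $L=\log(40k)$, $t=\sqrt{2L}$ and $p=\lceil k^{1/4}\rceil$. All estimates below are for $k\to\infty$ and are uniform in $d$. Let $T_i=\mathbb E_i\,zz^T$ for $z=P_{U_i^\perp}x$, and let $\lambda_i$ be its largest eigenvalue.

**Case 1: $\lambda_i\le\tau_i/\log^2k$.** Use $\Delta_{U_i}$. Let $Q$ be an orthonormal basis of the range of $GU_i$. Given $GU_i$, the restriction of $Q^TG$ to $U_i^\perp$ is standard Gaussian with $d$ rows. The norm $\|Q^TGT_i^{1/2}\|_F$ is a $\sqrt{\lambda_i}$-Lipschitz function of this restriction, with mean at most $\sqrt{d\tau_i}$. By Fact 3.1, except with probability $2e^{-L}$,
$$X\le\frac{\|Q^TGT_i^{1/2}\|_F^2}{\sigma_{\min}(GU_i)^2}\le\Big(\frac{\sqrt{d\tau_i}+t\sqrt{\lambda_i}}{\sqrt r-\sqrt d-t}\Big)^2\le(1+o(1))\frac dr\,\tau_i .$$
Except with probability $e^{-L}$, Lemma 5.5 gives $Y\ge(1-o(1))(r/N)\tau_i$. Since $r^2\ge(1+\varepsilon)^2dN$, we have $X\le Y$ for large $k$.

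**Case 2: $\lambda_i>\tau_i/\log^2k$.** Enlarge $U_i$ by a top eigenvector of $T_i$, and use the decoder of this $(d+1)$-dimensional subspace. By Lemma 5.5, except with probability $e^{-L}$, its error is at most $(1+O(k^{-1/4}))(\tau_i-\lambda_i)$. This is at most $\tau_i$ for large $k$.

The total failure probability is at most $3ke^{-L}<0.1$.

*Part (c).* The singular value decomposition of $U_1^TU_2$ gives orthonormal bases $(u_{1a})_{a\le d}$ and $(u_{2a})_{a\le d}$ with $\langle u_{1a},u_{2a}\rangle\ge0$, such that the spaces $Z_a=\operatorname{span}(u_{1a},u_{2a})$ are mutually orthogonal. Put $t_{ia}=\mathbb E_i\operatorname{dist}(P_{Z_a}x,\mathbb Ru_{ia})^2$.

For $a$ in a set $J$, store all of $P_{Z_a}x$. For $a\notin J$, store only the coordinate along $u_{1a}+u_{2a}$. By Lemma 4.6, this leaves error at most $2t_{ia}$ in $Z_a$. The dimension is at most $d+|J|$, and
$$\mathrm{loss}_i\le\sum_{a\notin J}t_{ia}-\sum_{a\in J}t_{ia}.$$

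We choose $J$ by the extreme-point argument of Samadi et al. Minimize $\sum_a\xi_a$ over $\xi\in[0,1]^d$ subject to $\sum_a(\xi_a-\frac12)t_{ia}\ge0$ for $i=1,2$. The value is at most $d/2$, and an optimal vertex has at most two fractional coordinates. Its support $J$ therefore has size at most $\lceil d/2\rceil+1$, and it makes both losses nonpositive. ∎

**Runtime.** We count arithmetic operations and treat the singular value decomposition as a primitive. Both algorithms start with $k$ ordinary PCAs. Each rotation of Algorithm 1 takes $k$ decompositions and $O(k^2/\varepsilon)$ determinants, all of size $d\times d$. Algorithm 2 decodes a point using $k$ linear maps and one convex quadratic program in $k$ variables.

## 6 Lower bounds

Let $x\sim N(0,\Omega^{-1})$ and let $W$ be a subspace of $\ker G$. Then $Gx$ is a function of $P_{W^\perp}x$. Given that projection, $W^Tx$ has covariance $(W^T\Omega W)^{-1}$. Every decoder therefore satisfies
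$$\mathbb E\|x-\Delta(Gx)\|^2\ge\operatorname{Tr}\,(W^T\Omega W)^{-1}.\tag{3}$$

### 6.1 Necessity in Theorem 4.4

*Part (a).* Suppose the angles $\alpha_i=\arcsin(\rho_i^{-1/2})$ sum to more than $\pi/2$. Open arcs of lengths $2\alpha_i$ can then cover the circle $\mathbb R/\pi\mathbb Z$ of lines in the plane. Let $y_i$ be a unit normal to the line at the center of arc $i$, and embed the plane in $\mathbb R^{d+1}$.

Every unit $w\in\mathbb R^{d+1}$ has $\langle w,y_i\rangle^2<1/\rho_i$ for some $i$. By compactness, there is $\eta\in(0,1)$ such that every unit $w$ has $\langle w,y_i\rangle^2+\eta<1/\rho_i$ for some $i$.

Take $\mu_i=N(0,\Omega_i^{-1})$ with $\Omega_i=\eta I+(1-\eta)y_iy_i^T$, so that $\mathrm{opt}_i=1$. Any $G$ with $d$ rows has a unit vector $w$ in its kernel. By (3), $\mathrm{error}_i\ge1/(w^T\Omega_iw)>\rho_i$ for some $i$.

*Part (b).* Let $s\ge0$, $m>s$ and $d=(k-1)m$. Split $\mathbb R^{km}$ into orthogonal $m$-dimensional spaces $Y_i$, and take $\Omega_i=\eta I+(1-\eta)P_{Y_i}$. Then $\mathrm{opt}_i=m$.

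The kernel of a map with $d+s$ rows contains a subspace $W$ of dimension $m-s$. By (3) and Cauchy–Schwarz, $\mathrm{error}_i\ge(m-s)^2/\operatorname{Tr}(W^T\Omega_iW)$. These $k$ traces sum to at most $(1+k\eta)(m-s)$. Letting $\eta\to0$, every achievable $\rho$ satisfies
$$\sum_i\frac1{\rho_i}\le\frac m{m-s}.\tag{$*$}$$
Now let $m\to\infty$. ∎

### 6.2 One extra dimension cannot replace the label

It suffices to treat $k=2$, since groups may be repeated. Let $n=d+2$ and write $x=(x',x'',x''')\in\mathbb R^2\times\mathbb R^2\times\mathbb R^{d-2}$. For large $\lambda$, let $\mu_1$ be uniform on
$$K_1=\{\|x'\|\le1,\ \|x''\|\le\lambda,\ \|x'''\|\le\lambda\}.$$
Define $K_2$ and $\mu_2$ by exchanging $x'$ and $x''$. Then $\mathrm{opt}_i\le1$.

Consider a blind representation of dimension $d+1$ and a unit vector $w\in\ker G$. The points $x$ and $x+tw$ have the same reconstruction, so their squared errors sum to at least $t^2/2$. Put $\delta=\lambda^{-1/3}$.

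**Case 1: $\|w'\|<\delta$ or $\|w''\|<\delta$.** By symmetry assume the former, and take $t=1/(2\delta)$. Both $\frac12K_1$ and $\frac12K_1+tw$ lie in $K_1$. Hence $2\,\mathrm{error}_1\ge2^{-n}t^2/2=2^{-n-3}\lambda^{2/3}$.

**Case 2: $\|w'\|,\|w''\|\ge\delta$.** For $t\in[\lambda/4,\lambda/2]$ put
$$A_t=\{\|x'\|\le1,\ \|x''+tw''\|\le1,\ \|x'''\|\le\lambda/2\}.$$
Then $A_t\subset K_1$ and $A_t+tw\subset K_2$, each with relative volume $2^{2-d}\lambda^{-2}$. Choose at least $\delta\lambda/12$ values of $t$ spaced $3/\delta$ apart. The sets $A_t$ are disjoint, and so are the sets $A_t+tw$. Thus
$$\mathrm{error}_1+\mathrm{error}_2\ge\frac{\delta\lambda}{12}\cdot\frac{2^{2-d}}{\lambda^2}\cdot\frac{\lambda^2}{32}=\frac{2^{-d}}{96}\,\lambda^{2/3}.$$

In both cases the factor is unbounded as $\lambda\to\infty$. ∎

### 6.3 Lower bounds in Theorem 5.4

*The bound $3d/2$.* Suppose $r(2,d)\le d+s$ with $0\le s<d$. Apply $(*)$ with $m=d$ and $\rho=(1,1)$. This gives $s\ge d/2$.

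For the other two bounds, let $n=kd$ and let $U_1,\dots,U_k$ be the coordinate blocks of $\mathbb R^n$.

*The bound $d\sqrt k$.* Let $1\le r<d\sqrt k$. Take Gaussian groups with $\Omega_i=I-\theta P_{U_i}$, where $0<\theta<1$. Then $\mathrm{opt}_i=n-d$. Let $W\subset\ker G$ have dimension $n-r$. For some $i$, the $d$ eigenvalues of $U_i^TP_WU_i$ have mean at least $1-r/n$. By (3) and Jensen's inequality,
$$\mathrm{error}_i\ge n-r-d+\operatorname{Tr}\,(I_d-\theta\,U_i^TP_WU_i)^{-1}\ge n-r-d+\frac d{1-\theta(1-r/n)} .$$
As $\theta\to1$, the resulting lower bound on $\mathrm{loss}_i$ tends to $dn/r-r>0$.

*The bound $c\sqrt{kd\log k}$.* By adjusting $c$ we may assume $n\ge16$. Let $1\le r<\sqrt{n\log n/8}$, which implies $r\le n/4$. Put $\lambda^2=n\log n/(2r)$.

Group $i$ is $x=\lambda\xi+g$, where $\xi$ is uniform on the signed coordinate vectors of $U_i$ and $g\sim N(0,I)$ is independent of $\xi$. Again $\mathrm{opt}_i=n-d$. For a blind decoder, the average error over groups equals the error when $\xi$ is uniform on all $2n$ signed coordinate vectors.

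We may assume the decoder sees $y=V^Tx$ with $\dim V=r$. Let $W=V^\perp$. Since $W^Tg$ is independent of $(\xi,y)$, the average error in the $W$-component alone is at least
$$n-r+\lambda^2\big(1-r/n-\mathbb E\,\|\mathbb E[\xi\mid y]\|^2\big).$$
The quantity $\|\mathbb E[\xi\mid y]\|^2$ is at most the largest posterior probability of a value of $\xi$. Its mean is therefore at most the best probability of guessing $\xi$ from $y$.

The mutual information of $\xi$ and $y$ is at most $\frac12\lambda^2\,\mathbb E\|V^T\xi\|^2=\frac14\log n$. By Fano's inequality, the guessing probability is at most $(\frac14\log n+\log2)/\log(2n)\le\frac12$. So the average loss is at least $d-r+\lambda^2/4$, which is positive. ∎

## 7 Future work

For $k\ge3$, Theorem 4.4 does not determine the trade-off with between $1$ and $k-2$ extra dimensions. Does one extra dimension already lower the common factor from order $k^2$ to order $k$, uniformly in $d$?

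For fixed $k$, Theorem 5.4 places all limit points of $r(k,d)/d$ between $\sqrt k$ and $\sqrt k+1$. The limit is $3/2$ for $k=2$. Is it $\sqrt k$ for every $k\ge3$?

Finally, we have proved only existence for unequal factors and for Theorem 4.4(b). Efficient algorithms for those cases would be useful.

## Appendix A. Removing the group label

We prove Lemma 5.3. The new representation stores $(Gx,Hx)$ for a fresh Gaussian matrix $H$. The decoder computes the candidates $y_j=\Delta_j(Gx)$ and the vectors $H(x-y_j)$, and outputs a point $\hat y$. For the analysis, fix $x$ and $i$, and put $a=x-y_i$.

**Part (a).** Let $H$ be $2\times n$ standard Gaussian. Output the first $y_j$ that minimizes $\|H(x-y_j)\|$. For $b=x-y_j$, we claim that
$$\|b\|^2\Pr\big[\|Hb\|\le\|Ha\|\big]\le4\|a\|^2 .$$

This is clear if $\|b\|\le2\|a\|$. Otherwise write $a=tb+a'$ with $a'\perp b$ and $|t|\le1/2$. The event implies $\|Hb\|^2\le4\|Ha'\|^2$. The vectors $Hb$ and $Ha'$ are independent. Moreover $\Pr[\|Hb\|^2\le u]\le u/(2\|b\|^2)$ and $\mathbb E\|Ha'\|^2\le2\|a\|^2$. The claim follows.

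Summing over $j$ and integrating over $x$ gives $\mathbb E_H\,\mathrm{error}_i\le4ke_i$. Groups with $e_i=0$ have zero error almost surely. Over the remaining groups, $\sum_i\mathrm{error}_i/e_i$ has mean at most $4k^2$. So a suitable $H$ exists.

**Part (b).** Let $H$ be $q\times n$ with independent $N(0,1/q)$ entries. Output $\hat y=\sum_j\theta_jy_j$, where $\theta$ is the least-norm minimizer, over probability vectors, of
$$\Big\|H\Big(x-\sum_j\theta_jy_j\Big)\Big\|^2+\sum_j\theta_j\|H(x-y_j)\|^2.\tag{4}$$

Put $b_j=y_j-y_i$, $\;b=\sum_j\theta_jb_j$ and $B^2=\sum_j\theta_j\|b_j\|^2$. Then $x-\hat y=a-b$ and $\|b\|\le\sum_j\theta_j\|b_j\|\le B$. The objective (4) equals
$$2\|Ha\|^2-4\langle Ha,Hb\rangle+\|Hb\|^2+\sum_j\theta_j\|Hb_j\|^2.$$
Its derivative toward the $i$th vertex of the simplex is nonnegative. Therefore
$$\sum_j\theta_j\|Hb_j\|^2+2\|Hb\|^2\le4\langle Ha,Hb\rangle.\tag{5}$$

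Let $\varepsilon$ be the least nonnegative number such that $|\langle Hu,Hv\rangle-\langle u,v\rangle|\le\varepsilon\|u\|\|v\|$ for all $u,v\in\{a\}\cup\{b_j:j\ne i\}$. Polarization and Fact 3.1(4) give
$$\Pr[\varepsilon>t]\le2k^2e^{-qt^2/8}\qquad(0<t<1).\tag{6}$$

**Case 1: $\varepsilon\le1/6$.** From (5),
$$2\big(\|b\|^2-2\langle a,b\rangle\big)\le4\varepsilon\|a\|B-(1-3\varepsilon)B^2\le8\varepsilon^2\|a\|^2 .$$
Hence $\|x-\hat y\|^2\le(1+4\varepsilon^2)\|a\|^2$. Put $u_0=8\log(64k^3)/q$. Integrating (6) gives
$$\mathbb E\big[4(\varepsilon^2-u_0)_+\,;\ \varepsilon\le1/6\big]\le1/(kq).$$

**Case 2: $\varepsilon>1/6$.** Inequality (5) always implies $\sum_j\theta_j\|Hb_j\|^2\le2\|Ha\|^2$. Thus
$$\|x-\hat y\|^2\le2\|a\|^2+2B^2\le2\|a\|^2+4\|Ha\|^2\sum_{j:\,b_j\ne0}\frac{\|b_j\|^2}{\|Hb_j\|^2}.$$
For $q\ge16$, both $\chi^2_q/q$ and its reciprocal have fourth moments bounded by an absolute constant. So the right side has $L^2$ norm $O(k)\|a\|^2$. By Cauchy–Schwarz and (6), this case contributes $O(k^2e^{-q/576})\|a\|^2$ to the expected error. For $q\ge C\log k$ with $C$ large, that is at most $\|a\|^2/(kq)$.

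The two cases together give
$$\mathbb E_H\big(\|x-\hat y\|^2-(1+4u_0)\|a\|^2\big)_+\le\frac{2\|a\|^2}{kq}.$$
Integrate over $x\sim\mu_i$ and apply Markov's inequality. Except with probability $1/(10k)$, we get $\mathrm{error}_i\le(1+4u_0+20/q)\,e_i$. A union bound over the groups finishes the proof. ∎

## Appendix B. Proofs

**Proof of Lemma 4.6.** Let $\Pi=P_{U^\perp}$ and $\gamma=\gamma(U,V)$. By (1), $\|\Pi b\|\ge\gamma\|b\|$ for $b\in V^\perp$. So there is a unique $e(x)\in V^\perp$ such that $\Pi e(x)$ is the orthogonal projection of $\Pi x$ onto $\Pi(V^\perp)$.

The map $e$ is linear and is the identity on $V^\perp$. Hence $x-e(x)$ is a linear function $\Delta$ of $V^Tx$. Finally,
$$\gamma\|e(x)\|\le\|\Pi e(x)\|\le\|\Pi x\|=\operatorname{dist}(x,U).\qquad∎$$

**Proof of Lemma 4.7.** The singular value decomposition of the square matrix $U^TV$ gives unit vectors $u\in U$ and $v\in V$ with $P_Vu=v\sin\varphi$ and $P_Uv=u\sin\varphi$. Put $w=(u-v\sin\varphi)/\cos\varphi$. This is a unit vector orthogonal to $V$, and $P_Uw=u\cos\varphi$.

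Therefore $P_Uv_\theta=\sin(\varphi+\theta)\,u$. Since $u\perp V\cap v^\perp$, we also have $P_{V_\theta}u=\sin(\varphi+\theta)\,v_\theta$. So $P_UP_{V_\theta}u=\sin^2(\varphi+\theta)\,u$. ∎

**Proof of Lemma 4.8.** Let $M=\max|f|$. The Bernstein–Szegő inequality [Borwein and Erdélyi, 1995, Section 5.1] states that $f'(\theta)^2+D^2f(\theta)^2\le D^2M^2$ for all $\theta$. For $M'>M$, the derivative of $\arcsin(f/M')$ is therefore at most $D$ in absolute value. Let $M'\to M$. ∎

**Proof of Lemma 5.5.** Let $R$ be the row space of $G$, let $S=R\cap U^\perp$, and put $h=U(GU)^+Gz$. Then $x-\hat u=z-h$, so
$$x-\Delta_U(Gx)=(I-P_R)(z-h).$$
Since $h\in U$, we have $h\perp z$ and $\|P_R(z-h)\|\ge\|P_S(z-h)\|=\|P_Sz\|$. Hence
$$\|x-\Delta_U(Gx)\|^2\le\|z\|^2+\|h\|^2-\|P_Sz\|^2 .$$
This proves the first claim with $Y=\mathbb E_x\|P_Sz\|^2$.

For the tail bounds assume $\tau>0$, and put $m=N-d$. Fix a unit vector $z\perp U$. Then $Gz$ is independent of $GU$, and Fact 3.1(1) gives
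$$\mathbb E_G\|h\|^{2p}=\prod_{j=1}^p\frac{d+2j-2}{s+1-2j}\le\Big(\frac{d+2p}{s-2p}\Big)^p .$$
By rotation invariance, $S$ is a uniformly random $s$-dimensional subspace of $U^\perp$. So $\|P_Sz\|^2$ has the $\mathrm{Beta}(\frac s2,\frac{m-s}2)$ distribution, and
$$\mathbb E_G\|P_Sz\|^{-2p}=\prod_{j=1}^p\frac{m-2j}{s-2j}\le\Big(\frac N{s-2p}\Big)^p .$$

The ratios $X/\tau$ and $Y/\tau$ are averages of $\|h\|^2$ and $\|P_Sz\|^2$ over unit vectors $z$, under a probability measure that does not depend on $G$. By Jensen's inequality, the same two bounds hold for $\mathbb E_G(X/\tau)^p$ and $\mathbb E_G(Y/\tau)^{-p}$. Markov's inequality gives both claims. ∎
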